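# Exact thresholds for information criteria with convex losses and nearly linear sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized information criterion (GIC) for convex Lipschitz losses, with $n$ observations, $p$ covariates, $q$ nonzero coefficients and candidate models of size at most $s$. The consistency theorem of Kim and Jeon, as they apply it, requires $q^3=o(n)$ for the logistic and Huber losses and $q=O(1)$ for the quantile loss. We prove consistency when $s\log p=o(n)$, with a penalty of order $\log p/n$ and signals of order $\sqrt{\log p/n}$. The loss need not be differentiable. The result covers single-index models with Gaussian covariates and linear models with a class of sub-Gaussian covariates. For Gaussian covariates we find the exact constant in the smallest consistent penalty, and for uncorrelated ones also the exact signal threshold. When $n/\log p\ll q\ll n$, every penalty can fail. A data-driven penalty attains both thresholds.

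*Key words and phrases.* Generalized information criterion, nonsmooth loss, profile risk, quantile regression, selection consistency.

## 1. Introduction

An information criterion selects a regression model by adding a penalty $\lambda$ per covariate to the minimized empirical risk. When covariates are numerous, the penalty must grow with their number. For least squares, consistent choices are given by Chen and Chen [4] and by Kim, Kwon and Choi [9]. There are extensions to generalized linear models [2, 5], quantile regression [7, 11] and support vector machines [21].

Kim and Jeon [8] treated many losses at once. Their Theorem 1 gives consistency when the risk is bounded below by a suitable quadratic function. In their applications, however, the error from fitting all $q$ true coefficients must be dominated by the penalty for one covariate. For the logistic and Huber losses they require
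$$\lambda\gg\max(\log p,q)/n,\qquad \zeta^2s^2\lambda\to0,\qquad \beta_{\min}\gg\sqrt\lambda,$$
where $\zeta$ bounds the design entries and $\beta_{\min}$ is the smallest signal. These conditions force $q^3=o(n)$. For the quantile loss they assume $q=O(1)$ and $s\log p\ll\sqrt n$.

Later work relaxes some of these restrictions at the cost of others. Kubkowski and Mielniczuk [10] allow convex Lipschitz losses and $s\log p=o(n)$ for binary responses, but need $\lambda\gg s\log p/n$ and $\beta_{\min}^2\gg q\lambda$. For Bayesian selection in logistic regression, signals of order $\sqrt{\log p/n}$ are handled by Lee, Chae and Martin [12] when $q^3\log p=o(n)$, and by Li and Lu [13] when $q^2\log p=o(n)$ and $q^3=o(n\log p)$. Concave penalties reach this signal order for smooth robust losses [15] and smoothed quantile losses [16, 19], without exact constants. The strong oracle result of [16], for example, needs $n\gtrsim\max\{q^{8/3}(\log p)^{-5/3},q^{4/3}\log p\}$.

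In this paper we obtain exact constants and allow nearly linear sparsity. Let $\sigma^2$ be the variance of the score, let $\kappa$ be the curvature of the expected loss, and put
$$\lambda^*=\frac{\sigma^2}{\kappa}\frac{\log p}{n}.$$
Suppose that $s\log p=o(n)$. For the random designs of Section 2, the penalty $(1+\epsilon)\lambda^*$ is consistent once $\beta_{\min}$ exceeds an explicit multiple of $\sqrt{\log p/n}$. For Gaussian designs, the penalty $(1-\epsilon)\lambda^*$ fails. For uncorrelated Gaussian covariates, the signal threshold of the best GIC is
$$\frac{\sigma}{\kappa}\,\frac{\sqrt{2\log p}+\sqrt{2\log q}}{\sqrt n}.\tag{1.1}$$
This is the exact recovery threshold of the Gaussian sequence model [3] with noise level $\sigma/(\kappa\sqrt n)$. We know of no earlier published consistency result for a GIC with a nonsmooth loss that allows these orders of penalty and signal when $q$ is nearly linear in $n$. Our large-$q$ results use the randomness of the design, which [8] does not assume. For deterministic designs, Section 4.4 gives explicit constants in the range considered in [8].

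The main tool is an expansion of the difference between two minimized risks. Its error depends on the covariates in which the two models differ, and not on the number they share. The proof starts from the independence of a fit and an omitted null covariate, as in the leave-one-predictor-out method [6, 18]. We apply it to a subgradient under nearby values of the true parameter, and return to the true law by a change of measure in the spirit of Le Cam's contiguity. This recovers the curvature of the profile risk without an empirical Hessian. We also use a quantitative form of the convexity lemma [17] and the single-index geometry of Li and Duan [14].

Section 2 describes the models. Section 3 gives sufficient and necessary conditions for consistency. Section 4 treats examples, Section 5 constructs a data-driven penalty, and Section 6 concludes. The expansion is proved in the Appendix.

## 2. The GIC and the class of models

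Let $(y_i,x_i)$, $i\le n$, be independent copies of $(y,x)$, whose law may depend on $n$. The vector $x\in\mathbb R^p$ has mean zero and positive definite covariance $\Sigma$, and $X$ is the design matrix. Norms, orthogonality and projections in $\mathbb R^p$ refer to the inner product $\langle g,h\rangle=g'\Sigma h$. The Euclidean norm is written $|\cdot|_2$.

The true coefficient $\beta^*$ has support $\pi^*$ of size $q$. Put $\beta_{\min}=\min_{j\in\pi^*}|\beta_j^*|$ and $\gamma=\|\beta^*\|$. Let $V_\pi$ be the space of vectors supported on $\pi$. For a loss $l$, define
$$L(\beta)=\sum_{i=1}^nl(y_i,x_i'\beta),\qquad \hat L(\pi)=\inf_{V_\pi}L,\qquad \mathrm{GIC}_\lambda(\pi)=\hat L(\pi)/n+\lambda|\pi|.$$
We call $\mathrm{GIC}_\lambda$ *consistent* if, with probability tending to one, $\pi^*$ is its unique minimizer over $|\pi|\le s$.

Let $\psi(y,z)$ be the right derivative of $l(y,z)$ in $z$, and put
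$$\psi^*=\psi(y,x'\beta^*),\qquad\sigma^2=\mathrm E\psi^{*2},\qquad\omega(b)=\psi(y,x'\beta^*+b)-\psi(y,x'\beta^*-b).$$
A subscript $i$ refers to observation $i$. In the following conditions, $K,\rho_*,\rho^*$ are positive constants and expansions are uniform in $n$.

**(A1)** $p\to\infty$, $1\le q<s\le p$, $q\le p/2$, $q+\log p=o(n)$ and $n\beta_{\min}^2\to\infty$. The sparse Riesz condition holds: principal submatrices of $\Sigma$ of order at most $2s$ have eigenvalues in $[\rho_*,\rho^*]$.

**(A2)** The function $l(y,\cdot)$ is nonnegative, convex and $K$-Lipschitz, and $\sup_n\mathrm E\omega(b)\to0$ as $b\downarrow0$.

**(A3)** Given $x$, the response has law $P_{x'\beta^*}$, for a family $(P_z)$ satisfying
$$\int\big(\sqrt{dP_z}-\sqrt{dP_{z'}}\big)^2\le K(z-z')^2.$$

**(A4)** One of the following cases holds, with $\sigma,\kappa,\kappa_0$ bounded away from zero and infinity.

*Location case.* Here $y=x'\beta^*+\varepsilon$ with $\varepsilon$ independent of $x$, $P_z$ is the law of $z+\varepsilon$, and $l(y,z)=\phi(y-z)$. As $z\to0$,
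$$\mathrm E\{\phi(\varepsilon-z)-\phi(\varepsilon)\}=\kappa z^2/2+o(z^2).$$
For every $A\subset\pi^*$, including the empty set,
$$\mathrm E(e^{x'h}\mid x_A)\le e^{K\|h\|^2}\qquad\text{for all }h\perp V_A.\tag{2.1}$$
In this case we set $\nu=0$ and $\kappa_0=\kappa$.

*Index case.* Here $x$ is Gaussian and $\nu=\beta^*/\gamma$. Writing $h_0=\langle h,\nu\rangle$ and $h^\perp=h-h_0\nu$, we have, as $\|h\|\to0$,
$$\mathrm E\{l(y,x'(\beta^*+h))-l(y,x'\beta^*)\}=\tfrac12\big(\kappa_0h_0^2+\kappa\|h^\perp\|^2\big)+o(\|h\|^2).\tag{2.2}$$
Also, $\kappa_0-\kappa\to0$ along any subsequence on which $\gamma\to0$.

Condition (2.1) holds for every Gaussian vector, for Gaussian scale mixtures with bounded scale, and for independent standardized uniformly sub-Gaussian coordinates. In both cases of (A4), $x'h/\|h\|$ is uniformly sub-Gaussian. By uniform integrability, (2.2) therefore also holds in the location case, where $h_0=0$ and $h^\perp=h$. By convexity, $\mathrm E\psi^*x'h$ is at most the left side of (2.2), so $\mathrm E\psi^*x=0$.

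We compare $L$ with a least squares problem. Define
$$\xi(h)=\sum_{i=1}^n\psi_i^*x_i'h,\qquad Q(h)=\xi(h)+\frac{n\kappa}2\|h\|^2,\qquad\hat Q(\pi)=\min_{\beta\in V_\pi}Q(\beta-\beta^*).$$
For a subspace $V$, let $\|\xi\|_V=\sup\{\xi(h):h\in V,\ \|h\|\le1\}$. The letters $c,C$ denote positive constants.

## 3. Sufficient and necessary conditions for consistency

Measure the distance of a model from the truth by
$$t_\pi=n\,\mathrm{dist}^2(\beta^*,V_\pi)+|\pi\triangle\pi^*|\log p.$$

**Theorem 1.** *Assume (A1)–(A4) and let $T_n=o(n)$. Uniformly over $\pi\ne\pi^*$ with $|\pi|\le s$ and $t_\pi\le T_n$,*
$$\hat L(\pi)-\hat L(\pi^*)=\hat Q(\pi)-\hat Q(\pi^*)+o_p(1)\,t_\pi.\tag{3.1}$$

The proof is in the Appendix. For a model with one extra covariate the error is $o_p(\log p)$, although $q$ may be any sequence that is $o(n)$. The next lemma handles distant models and plays the role of Lemma 1 of [8].

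**Lemma 1.** *Assume (A1)–(A4). Let $r_n\to0$ and $nr_n^2\gg s\log p$. With probability tending to one, $L(\beta)-L(\beta^*)\ge cnr_n^2$ for all $s$-sparse $\beta$ with $\|\beta-\beta^*\|\ge r_n$.*

*Proof.* There are at most $(p+1)^s$ spaces $V=V_{\pi\cup\pi^*}$. Lemma 2 of the Appendix, with $t=3s\log p$, gives $\|\xi\|_V=o_p(nr_n)$ uniformly over them. Lemma 3, with $t=nr_n^2$, then gives the bound for $\beta\in V$ with $\|\beta-\beta^*\|=r_n$. Convexity extends it outward. ∎

For $\lambda>\lambda^*$, put $\chi^2=\rho^*/\rho_*-1$ and
$$\Theta=1+\frac{\chi^2}{1-\lambda^*/\lambda},\qquad B(\lambda)=\sqrt{\frac{2\Theta\lambda}{\kappa\rho_*}}+\frac\sigma\kappa\sqrt{\frac{2\log q}{n\rho_*}}.\tag{3.2}$$

**Theorem 2.** *Assume (A1)–(A4), $s\log p=o(n)$ and $q\lambda\to0$. Then $\mathrm{GIC}_\lambda$ is consistent if, for some fixed $\epsilon>0$,*
$$\lambda\ge(1+\epsilon)\lambda^*\qquad\text{and}\qquad\beta_{\min}\ge(1+\epsilon)B(\lambda).\tag{3.3}$$

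*Proof.* Choose $r_n\to0$ with $r_n^2\gg s\log p/n+q\lambda$. Since $\hat L(\pi^*)\le L(\beta^*)$, Lemma 1 excludes all models with $\mathrm{dist}(\beta^*,V_\pi)\ge r_n$. Theorem 1 applies to the others with $T_n=2nr_n^2$. Write $\pi^+=\pi\setminus\pi^*$ and $\pi^-=\pi^*\setminus\pi$. Then
$$t_\pi/n\le\rho^*\sum_{j\in\pi^-}\beta_j^{*2}+C\lambda(|\pi^+|+|\pi^-|).\tag{3.4}$$

Let $P$ be the projection onto $V_{\pi^*}$, and let $S_\pi=(I-P)V_{\pi^+}$. This space has dimension $|\pi^+|$ and is orthogonal to $\nu$. Apply Lemma 2 with $t=(1+\eta)|\pi^+|\log p$ for arbitrarily small $\eta>0$. A union bound gives, uniformly in $\pi$,
$$\|\xi\|_{S_\pi}^2\le(2+o_p(1))\,\sigma^2n|\pi^+|\log p.\tag{3.5}$$

Let $\beta^o$ minimize $Q(\beta-\beta^*)$ over $V_{\pi^*}$. For $j\in\pi^*$, we have $\beta_j^o-\beta_j^*=-\xi(v_j)/(n\kappa)$, where $v_j\in V_{\pi^*}$ represents the $j$th coordinate functional and $\|v_j\|^2\le1/\rho_*$. Denote the two terms of $B(\lambda)$ by $B_1$ and $B_2$, so that $B_2\le CB_1\asymp\sqrt\lambda$. Lemma 2 with $t=\log q+\eta\log p$ yields
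$$\max_{j\in\pi^*}|\beta_j^o-\beta_j^*|\le B_2+o_p(B_1).$$
With $m_j=|\beta_j^*|/B(\lambda)\ge1+\epsilon$, it follows that, uniformly in $j\in\pi^*$,
$$|\beta_j^o|\ge(m_j-o_p(1))B_1,\qquad\beta_j^{*2}\le Cm_j^2\lambda.\tag{3.6}$$

For $\beta\in V_\pi$, set $g=\beta-\beta^o$ and $\bar g=(I-P)g\in S_\pi$. The normal equations give
$$Q(\beta-\beta^*)-\hat Q(\pi^*)=\xi(\bar g)+\frac{n\kappa}2\big(\|\bar g\|^2+\|Pg\|^2\big).\tag{3.7}$$
Split $g=g_*+g_+$ with $g_*\in V_{\pi^*}$ and $g_+\in V_{\pi^+}$. The sparse Riesz condition gives $\|\bar g\|^2\ge\rho_*|g_+|_2^2$, and hence
$$\|Pg_+\|^2=\|g_+\|^2-\|\bar g\|^2\le\chi^2\|\bar g\|^2.$$
For $\alpha\in(0,1)$, the Cauchy–Schwarz inequality now gives
$$\rho_*\sum_{j\in\pi^-}(\beta_j^o)^2\le\|g_*\|^2\le(\|Pg\|+\chi\|\bar g\|)^2\le(1+\chi^2/\alpha)\big(\|Pg\|^2+\alpha\|\bar g\|^2\big).$$
Substituting in (3.7) and completing the square,
$$\hat Q(\pi)-\hat Q(\pi^*)\ge-\frac{\|\xi\|_{S_\pi}^2}{2n\kappa(1-\alpha)}+\frac{n\kappa\rho_*}{2(1+\chi^2/\alpha)}\sum_{j\in\pi^-}(\beta_j^o)^2.$$

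Fix $\delta>0$ with $(1-\delta)(1+\epsilon)^2>1$, and take $\alpha=(1-\delta)(1-\lambda^*/\lambda)$. Then $\lambda^*/(1-\alpha)\le\lambda/(1+\delta\epsilon)$ and $1+\chi^2/\alpha\le\Theta/(1-\delta)$. By (3.1) and (3.4)–(3.6),
$$\frac{\mathrm{GIC}_\lambda(\pi)-\mathrm{GIC}_\lambda(\pi^*)}{\lambda}\ge|\pi^+|\Big\{\frac{\delta\epsilon}{1+\delta\epsilon}-o_p(1)\Big\}+\sum_{j\in\pi^-}\big\{(1-\delta-o_p(1))m_j^2-1\big\}.$$
The error terms are uniform, so with probability tending to one the right side is positive for all remaining $\pi\ne\pi^*$. ∎

The next theorem shows that the penalty constant, the signal constant and the order of the sparsity cannot be improved.

**Theorem 3.** *Assume (A1)–(A4). Let $x$ be Gaussian, with all eigenvalues of $\Sigma$ in $[\rho_*,\rho^*]$, and fix $\epsilon\in(0,1)$. Each of the following holds with probability tending to one.*

(i) *For every $\lambda\le(1-\epsilon)\lambda^*$, the true model does not minimize $\mathrm{GIC}_\lambda$.*

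(ii) *If $\Sigma=I$, $\lambda\to0$ and*
$$\max_j|\beta_j^*|\le(1-\epsilon)\Big\{\sqrt{2\lambda/\kappa}+(\sigma/\kappa)\sqrt{2\log q/n}\Big\},$$
*then the true model does not minimize $\mathrm{GIC}_\lambda$.*

(iii) *If $\mathrm E\,l(y,0)=o(q\log p/n)$, then the true model minimizes $\mathrm{GIC}_\lambda$ for no $\lambda\ge0$.*

*Proof.* (i) Let $e_j$ be the coordinate vectors. For $j\notin\pi^*$, normalize $(I-P)e_j$ to a unit vector $u_j$. Then
$$\hat Q(\pi^*)-\hat Q(\pi^*\cup\{j\})=\xi(u_j)^2/(2n\kappa).$$
The Gram matrix of the $u_j$ is a normalized Schur complement of $\Sigma$, so its operator norm is at most $\rho^*/\rho_*$. Each row therefore has at most $C/\eta^2$ entries exceeding $\eta$ in absolute value. Greedy selection gives at least $c\eta^2p$ indices whose pairwise inner products are at most $\eta$.

Put $D^2=\sum_i\psi_i^{*2}=(1+o_p(1))n\sigma^2$. Given the $\psi_i^*$, the variables $\xi(u_j)/D$ are centered Gaussian with this Gram matrix as covariance. Slepian's inequality, followed by $\eta\downarrow0$, gives
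$$\max_j\xi(u_j)^2\ge(2-o_p(1))n\sigma^2\log p.$$
By Theorem 1, some extra covariate lowers $\hat L/n$ by at least $(1-o_p(1))\lambda^*$.

(ii) By (i), we may assume $\lambda\ge\lambda^*/2$. Let $Z_0$ be an independent standard normal variable. The variables
$$Z_j=\mathrm{sgn}(\beta_j^*)\{\xi(e_j^\perp)/D+Z_0\langle e_j,\nu\rangle\},\qquad j\in\pi^*,$$
are independent standard normal. Put $\delta_n=\sigma/(\kappa\sqrt n)$. Since $\xi(\nu)=O_p(\sqrt n)$, uniformly in $j$,
$$\mathrm{sgn}(\beta_j^*)\beta_j^o=|\beta_j^*|-\delta_nZ_j+o_p(\sqrt\lambda).$$
Let $z_j=\min\{|\beta_j^*|/\delta_n,(1-\epsilon)\sqrt{2\log q}\}$. Then $\Pr(|Z_j-z_j|\le1)\ge cq^{-(1-\epsilon)^2}$. Thus $\min_j|Z_j-z_j|=O_p(1)$ when $q\to\infty$, and the same is immediate for bounded $q$. At a minimizing index,
$$|\beta_j^o|\le(1-\epsilon+o_p(1))\sqrt{2\lambda/\kappa}.$$
By Theorem 1, deleting this covariate raises $\hat L/n$ by $\kappa(\beta_j^o)^2/2+o_p(\lambda)$, which is less than $\lambda$.

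(iii) Part (i) covers $\lambda\le\lambda^*/2$. For larger $\lambda$, we have $\mathrm{GIC}_\lambda(\pi^*)\ge q\lambda^*/2$, while $\mathrm{GIC}_\lambda(\varnothing)=o_p(q\lambda^*)$ by Markov's inequality. ∎

**Remark 1.** When $\Sigma=I$, the expression in braces in (ii) equals $B(\lambda)$. Theorems 2 and 3 thus match, and letting $\lambda/\lambda^*\downarrow1$ gives (1.1). Part (iii) applies to the logistic and hinge losses when $n/\log p\ll q\ll n$, since $l(y,0)$ is constant. In the same range it applies to location models with $\mathrm E\phi(\varepsilon)=O(1)$ and $\max_j|\beta_j^*|=O(\sqrt{\log p/n})$, since then $\mathrm E\,l(y,0)=O(1+\sqrt{q\log p/n})$.

## 4. Examples

### 4.1. Quantile and Huber losses

Let the design satisfy (2.1), and let $\varepsilon$ have a fixed density $f$ with finite Fisher information. Then (A3) holds, and $f$ is bounded and continuous. No moments are needed, so Cauchy errors are allowed.

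Let $\phi\ge0$ be convex and Lipschitz, with $\mathrm E\phi'(\varepsilon)=0$. Then $\mathrm E\omega(b)=O(b)$, and the expected loss difference has the continuous second derivative $z\mapsto\int f(v+z)\,d\phi'(v)$. Thus (A2) and (A4) hold whenever $\kappa=\int f\,d\phi'>0$.

For the quantile loss $\phi(v)=v(\tau-1\{v<0\})$ and the Huber loss with parameter $d$, respectively,
$$\lambda^*=\frac{\tau(1-\tau)}{f(0)}\frac{\log p}n\qquad\text{and}\qquad\lambda^*=\frac{\mathrm E\min(\varepsilon^2,d^2)}{\Pr(|\varepsilon|<d)}\frac{\log p}n.$$
By (1.1), the best loss for selection with uncorrelated Gaussian covariates is the one with the smallest classical asymptotic variance $\sigma^2/\kappa^2$.

### 4.2. Logistic regression

Let $x$ be Gaussian, let $\gamma$ be bounded, and let $\Pr(y=1\mid x)=\mu(x'\beta^*)$ for the logistic function $\mu$. The logistic loss satisfies (A2). Condition (A3) holds because $\arcsin\sqrt\mu$ is Lipschitz. With $Z$ standard normal, Taylor's formula gives (A4) with
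$$\sigma^2=\kappa=\mathrm E\mu'(\gamma Z),\qquad\kappa_0=\mathrm EZ^2\mu'(\gamma Z).$$
Hence $\lambda^*=\log p/n$.

### 4.3. Hinge loss with an unknown link

Let $x$ be Gaussian, $y\in\{-1,1\}$, and $\Pr(y=1\mid x)=m(x'\theta)$ with $\|\theta\|=1$. Suppose that $m:\mathbb R\to(0,1)$ is fixed and strictly increasing, and that $\arcsin\sqrt m$ is Lipschitz.

The convex function $a\mapsto\mathrm E(1-ayx'\theta)_+$ has negative slope at zero and tends to infinity, so it has a minimizer $\gamma>0$. Put $\beta^*=\gamma\theta$. The margin $M=yx'\beta^*$ has a bounded, positive, continuous density $g$. With $\Psi(z)=\mathrm E(z-M)_+$ and $a=1+h_0/\gamma$, the risk at $\beta^*+h$ is
$$a\,\mathrm E\,\Psi\big((1-\|h^\perp\|Z)/a\big).$$
Since $\Psi''=g$, conditions (A2)–(A4) hold with $\kappa=g(1)$, $\kappa_0=g(1)/\gamma^2$ and $\sigma^2=\Pr(M<1)$. Theorem 2 therefore gives recovery of the support of $\theta$.

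### 4.4. Deterministic designs

When $q=O(n\lambda)$, as in [8], neither (A3) nor a random design is needed. Let the $x_i$ be deterministic, with $\zeta=\max_{i,j}|x_{ij}|$. Let the $y_i$ be independent, and let the loss be convex and $K$-Lipschitz. Suppose that, uniformly in $i$ and $n$,
$$\mathrm E\{l(y_i,x_i'\beta^*+z)-l(y_i,x_i'\beta^*)\}=w_iz^2/2+o(z^2),\qquad\mathrm E\psi_i^{*2}\le\sigma^2w_i,$$
for a constant $\sigma>0$. Set $\Sigma=n^{-1}\sum_iw_ix_ix_i'$, $\kappa=\kappa_0=1$ and $\nu=0$.

**Proposition 1.** *Suppose that $\Sigma$ and $X'X/n$ satisfy the sparse Riesz condition, $p\to\infty$, $1\le q\le s$, $\zeta^2s^2\lambda\to0$ and $q=O(n\lambda)$. Then (3.3) implies consistency.*

*Proof.* Choose $r_n$ with $r_n^2\gg s\lambda$ and $\zeta^2sr_n^2\to0$. We work only in the spaces $V_{\pi\cup\pi^*}$ and with $t=O(nr_n^2)$. In these spaces, $\max_i|x_i'h|\to0$ whenever $\|h\|=O(r_n)$.

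The pointwise bound in Lemma 2 now follows from Bernstein's inequality. In Lemma 3, the remainders $W_i$ are uniformly $o(1)$, so $\sum_i\mathrm EW_i^2e^{aW_i}=o(1)\sum_i\mathrm EW_i=o(t)$. Thus both lemmas hold, and so does Lemma 1.

Step 2 of the proof of Theorem 1, applied with $t=t_\pi+q$, gives (3.1) with an additional error $o_p(q)=o_p(n\lambda)$. This is absorbed in (3.4), and the proof of Theorem 2 is otherwise unchanged. ∎

For the quantile loss with error densities that are equicontinuous and bounded below at zero, $w_i=f_i(0)$. Proposition 1 then allows $q\to\infty$, unlike Theorem 4 of [8].

## 5. Adaptive choice of the penalty

Return to the setting of Section 2. Let $\check\beta$ minimize $L$ over $s$-sparse vectors, and put $b=(s\log p/n)^{1/5}$. With $Z$ standard normal, define
$$\hat\sigma^2=\frac1n\sum_i\psi(y_i,x_i'\check\beta)^2,\qquad\hat\kappa=\frac2{nb^2}\sum_i\mathrm E_Z\{l(y_i,x_i'\check\beta+bZ)-l(y_i,x_i'\check\beta)\}.$$

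**Theorem 4.** *Assume (A1)–(A4), $s\log p=o(n)$ and $\beta_{\min}\ge(1+\epsilon)B((1+\epsilon)\lambda^*)$ for a fixed $\epsilon>0$. Then the GIC with penalty $\hat\lambda=(1+\epsilon)\hat\sigma^2\log p/(\hat\kappa n)$ is consistent.*

*Proof.* Take $r_n=(s\log p/n)^{9/20}=o(b^2)$. By Lemma 1, (A.1) and a union bound, with probability tending to one $\check\beta$ exists and $|X(\check\beta-\beta^*)|_2^2\le Cnr_n^2$.

Replacing $\check\beta$ by $\beta^*$ changes $\hat\kappa$ by $O(r_n/b^2)$. The resulting average has mean $\kappa+o(1)$ by (A4), and variance $O(1/(nb^2))=o(1)$. The same replacement changes $\hat\sigma^2$ by at most $Cn^{-1}\sum_i\omega_i(b)+Cr_n^2/b^2=o_p(1)$. Thus $\hat\lambda/\lambda^*\to1+\epsilon$ in probability.

For small fixed $\delta>0$, Theorem 2 applies to both penalties $(1+\epsilon\pm\delta)\lambda^*$. The penalties at which $\pi^*$ is the unique minimizer form an interval, which therefore contains $\hat\lambda$ with probability tending to one. ∎

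## 6. Concluding remarks

Theorem 1 reduces the comparison of models under a convex Lipschitz loss to least squares for every $q=o(n)$. When $q$ is proportional to $n$, even the logistic likelihood ratio needs a different scaling constant [18].

Our results concern the criterion and not the cost of minimizing it. Consistency is inherited by any data-dependent list of models of size at most $s$ that contains $\pi^*$ with probability tending to one, such as a path-consistent family in the sense of [8].

We do not claim nearly linear sparsity for arbitrary designs. In particular, (2.1) excludes an intercept. A fitted quantile regression intercept has a bias of order $q/n$ [1], which suggests that some restriction on the covariates subject to selection is needed.

## Appendix

Throughout, $T_n$ is any sequence that is $o(n)$. We use the following standard bound for sub-Gaussian rows [20, Theorem 4.6.1]. For a fixed subspace $V$ of dimension at most $n$, with probability at least $1-2e^{-n}$,
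$$|Xh|_2^2\le Cn\|h\|^2\qquad\text{for all }h\in V.\tag{A.1}$$

### A.1. Concentration inequalities

Put $\xi^\perp(h)=\xi(h^\perp)$. Then $|\xi(h)-\xi^\perp(h)|\le|\xi(\nu)|\,\|h\|$, and $\xi(\nu)=O_p(\sqrt n)$ by Chebyshev's inequality.

**Lemma 2.** *For each $\epsilon>0$ there is $C_\epsilon$ such that, for large $n$, all $0<t\le T_n$ and all subspaces $V$,*
$$\Pr\{\|\xi^\perp\|_V>(1+\epsilon)\sigma\sqrt{2nt}\}\le\exp(C_\epsilon\dim V-t).$$

*Proof.* In both cases of (A4), $\psi^*$ and $x'h^\perp$ are independent. For $\|h\|\le1$, their product $Y$ is centered and uniformly sub-Gaussian, with variance at most $\sigma^2$. Hence $\log\mathrm Ee^{aY}\le\sigma^2a^2/2+Ca^3$ for $0\le a\le1$. Chernoff's bound with $a=\sigma^{-1}\sqrt{2t/n}$ gives
$$\Pr\{\xi^\perp(h)>(1+\epsilon/2)\sigma\sqrt{2nt}\}\le e^{-t}.$$
Take a union bound over a sufficiently fine net of the unit sphere of $V$. ∎

Let $H(h)=\frac n2(\kappa_0h_0^2+\kappa\|h^\perp\|^2)$ and $Q_0=\xi+H$.

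**Lemma 3.** *Fix $C_0,\epsilon>0$. For large $n$, every $t\in[\log p,T_n]$ and every subspace $V$ with $\dim V\le2t$, with probability at least $1-e^{-2t}$,*
$$\sup_{h\in V,\ n\|h\|^2\le C_0t}|L(\beta^*+h)-L(\beta^*)-Q_0(h)|\le\epsilon t.\tag{A.2}$$

*Proof.* Put $r=\sqrt{C_0t/n}$. Write
$$W(h)=L(\beta^*+h)-L(\beta^*)-\xi(h)=\sum_iW_i(h).$$
Each $W_i$ is convex, and $0\le W_i(h)\le2K|x_i'h|$. For $\|h\|\le4r$, (2.2) gives $\mathrm EW(h)=H(h)+o(t)$. For fixed $a>0$,
$$\mathrm EW_i^2e^{aW_i}\le(\mathrm EW_i)^{1/2}(\mathrm EW_i^3e^{2aW_i})^{1/2}=O(r^{5/2}).$$
Therefore $\log\mathrm Ee^{\pm a(W-\mathrm EW)}=o(t)$. Since $a$ is arbitrary, for any fixed $\eta,M>0$ and large $n$,
$$\Pr\{|W(h)-H(h)|>\eta t\}\le e^{-Mt}.$$

Let $\eta\le1/2$, and take an $\eta r$-net of the ball of radius $4r$ in $V$ with at most $(1+8/\eta)^{2t}$ points. For large $M$, with probability at least $1-e^{-2t}$, we have $|W-H|\le\eta t$ on the net.

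The convex hull of the net contains the ball of radius $2r$. On that ball, $0\le W\le Ct$, with $C$ independent of $\eta$. By convexity, $W$ is $Ct/r$-Lipschitz on the ball of radius $3r/2$, and so is $H$. Hence $|W-H|\le C\eta t$ on the ball of radius $r$. Choose $\eta$ small. ∎

Call the pair $(V,t)$ *regular* when (A.2) holds and $\|\xi\|_V\le C\sqrt{nt}$. On the event $|\xi(\nu)|\le\sqrt n(\log p)^{1/4}$, Lemmas 2 and 3 show that regularity fails with probability at most $2e^{-2t}$.

Regularity implies the following *localization*. Suppose that a closed convex subset of $\beta^*+V$ has a point within $c_1\sqrt{t/n}$ of $\beta^*$. Then $L$ attains its minimum on that set, and every minimizer is within $c_2\sqrt{t/n}$ of $\beta^*$. Here $c_2$ depends on $c_1$, and we take $C_0\ge c_2^2$ and $\epsilon\le1$. Indeed, for large $c_2$, the values of $L$ on the sphere of that radius exceed its value at the given point, and $L$ is convex. The same holds for $Q(\cdot-\beta^*)$ and $Q_0(\cdot-\beta^*)$.

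### A.2. A change of measure

Fix $\theta\in\mathbb R^p$ and a subspace $N'$. In the location case, let $N'=V_A$ for some $A\subset\pi^*$, and put $\tilde y_i=y_i-x_i'\theta$. In the index case, let $N'$ contain $\theta$, and put $\tilde y_i=y_i$. Let $\mathcal D$ denote the data $\{\tilde y_i,\ x_i'h:i\le n,\ h\in N'\}$.

**Lemma 4.** *For fixed $C_1,\epsilon>0$, there is $\eta>0$ such that the following holds for large $n$. Let $t\in[\log p,T_n]$ and $\|\theta-\beta^*\|\le C_1\sqrt{t/n}$. Let $a\in\mathbb R^n$ be a function of $\mathcal D$ that always satisfies $\max_i|a_i|\le2K$ and $|a|_2^2\le\eta n$. Then, for each unit vector $v\perp N'$,*
$$\Pr\{|a'Xv|>\epsilon\sqrt{nt}\}\le e^{-3t}.$$

*Proof.* Let $\mathbb P$ be the law of one observation, and let $\tilde{\mathbb P}$ be its law when $\beta^*$ is replaced by $\theta$. Let $f,\tilde f$ be their densities with respect to a common measure. By (A3),
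$$\delta:=\int\big(\sqrt f-\sqrt{\tilde f}\big)^2\le Ct/n.$$
Put $\Omega=\{f\le4\tilde f\}$. Off $\Omega$ we have $f\le4(\sqrt f-\sqrt{\tilde f})^2$, so $\mathbb P(\Omega^c)\le4\delta$. On $\Omega$,
$$f^2/\tilde f\le9\big(\sqrt f-\sqrt{\tilde f}\big)^2+2f-\tilde f.$$
Also $\int_\Omega(2f-\tilde f)\le1$, because $\tilde{\mathbb P}(\Omega^c)\le\mathbb P(\Omega^c)$. Thus $\mathbb P_1=\mathbb P(\cdot\mid\Omega)$ satisfies
$$\int(d\mathbb P_1/d\tilde{\mathbb P})^2\,d\tilde{\mathbb P}\le\frac{1+9\delta}{(1-4\delta)^2}\le e^{Ct/n}.\tag{A.3}$$

Let $J$ index the observations outside $\Omega$. Condition on $J$ and on these observations. The others are independent with law $\mathbb P_1$.

If their law were $\tilde{\mathbb P}$, then given $\mathcal D$ the variables $x_i'v$, $i\notin J$, would be independent, centered and uniformly sub-Gaussian. In the location case this follows from (2.1), since $\tilde y_i$ would be independent of $x_i$. In the index case, $x_i'v$ would be standard normal and independent of $\mathcal D$. The event
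$$\Big|\sum_{i\notin J}a_ix_i'v\Big|>\frac\epsilon2\sqrt{nt}$$
would then have probability at most $2e^{-c\epsilon^2t/\eta}$. By (A.3) and the Cauchy–Schwarz inequality, its actual conditional probability is at most $\sqrt2\exp(Ct-c\epsilon^2t/(2\eta))$. This is less than $e^{-3t}/2$ for small $\eta$.

For the observations in $J$, Hölder's inequality gives
$$\mathrm E\exp(1_{\Omega^c}|x'v|)\le1+C(t/n)^{3/4}.$$
Consequently,
$$\Pr\Big\{2K\sum_{i\in J}|x_i'v|>\frac\epsilon2\sqrt{nt}\Big\}\le\exp\Big(Cn^{1/4}t^{3/4}-\frac{\epsilon\sqrt{nt}}{4K}\Big).$$
This is less than $e^{-3t}/2$ for large $n$, because $t\le T_n=o(n)$. ∎

### A.3. Proof of Theorem 1

By passing to subsequences, we may assume that $\kappa_0-\kappa\to0$ or that $\inf_n\gamma>0$. Fix a small $\epsilon>0$. We work on the event $|\xi(\nu)|\le\sqrt n(\log p)^{1/4}$ and on one further event introduced in Step 3. Neither depends on $\pi$, and both have probability tending to one.

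Fix $\pi$, and put $t=t_\pi$ and $k=|\pi\triangle\pi^*|$. We show that the error in (3.1) is at most $C\epsilon t$, except with probability $Ce^{-2t}$. The constants do not depend on $\epsilon$ or $\pi$, and the required size of $n$ does not depend on $\pi$. This suffices, because
$$\sum_{\pi\ne\pi^*}e^{-2t_\pi}\le\sum_{k\ge1}p^kp^{-2k}\to0.$$

Define
$$V=V_{\pi\cup\pi^*},\qquad N=V_{\pi\cap\pi^*}\cap\nu^\perp,\qquad\tilde U=V\cap N^\perp,\qquad U=\tilde U\cap\nu^\perp,$$
where $\nu^\perp$ and $N^\perp$ denote orthogonal complements. Then $\nu\in\tilde U$ and $\dim\tilde U\le k+1$. We may assume that $(\tilde U,t)$ and $(V,\max(t,q))$ are regular, with a large $C_0$ and with tolerance $\epsilon^2$ in (A.2). We may also assume (A.1) for $V$. Below, $\varpi$ stands for either $\pi$ or $\pi^*$.

*Step 1: the quadratic problem.* Put
$$\tilde U_\varpi=\{h\in\tilde U:\beta^*+h\in V_\varpi\},\qquad U_\varpi=\tilde U_\varpi\cap U.$$
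Since $N\subset V_\varpi$, we have $V_\varpi-\beta^*=N+\tilde U_\varpi$. Both $Q$ and $Q_0$ split additively over $N\oplus\tilde U$. Their minima over $N$ therefore cancel when the two models are compared.

Projecting $\beta^*$ onto $V_\varpi$ shows that $\tilde U_\varpi$ has a point of norm at most $\sqrt{t/n}$. Hence the minimizer $h$ of $Q$, or of $Q_0$, on $\tilde U_\varpi$ has norm at most $C\sqrt{t/n}$.

Suppose that $t=o(n\gamma^2)$. Then $u=h^\perp/(1+h_0/\gamma)$ belongs to $U_\varpi$, and $Q(u)=Q(h^\perp)+o(t)$. Moreover,
$$Q(h^\perp)\le\min\{Q(h),Q_0(h)\}+|h_0\xi(\nu)|,\qquad|h_0\xi(\nu)|=o(t).$$
Since $Q=Q_0$ on $U$, we conclude that, with $m_\varpi=\min_{U_\varpi}Q$,
$$\min_{\tilde U_\varpi}Q=m_\varpi+o(t),\qquad\min_{\tilde U_\varpi}Q_0=m_\varpi+o(t),\qquad m_\varpi\le Ct.\tag{A.4}$$

*Step 2: the case $t>q$.* Regularity of $(V,t)$ and localization give
$$\hat L(\varpi)-L(\beta^*)=\min_{V_\varpi-\beta^*}Q_0+O(\epsilon t).$$
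If $\kappa_0-\kappa\to0$, replacing $Q_0$ by $Q$ costs $o(t)$. If $\inf_n\gamma>0$, then $t=o(n\gamma^2)$, and Step 1 permits the same replacement in the difference between the two models. This proves the claim.

From now on $t\le q$. By (A1), $n\gamma^2\ge\rho_*qn\beta_{\min}^2\gg q$, so (A.4) holds.

*Step 3: subgradients of the profile risk.* Put $r=C_1\sqrt{t/n}$, with $C_1$ so large that
$$Q(u)\ge m_\varpi+t\qquad\text{for }u\in U,\ \|u\|\ge r.\tag{A.5}$$
Let $\mathcal B$ be the ball of radius $r$ in $U$. For $u\in U$, let $N_u=N$ in the location case and $N_u=\mathbb R(\beta^*+u)+N$ in the index case. Define
$$F_u=\beta^*+u+N_u,\qquad G(u)=\inf_{F_u}L.$$
For $u\in\mathcal B$, localization for $(V,q)$ gives a minimizer $\hat\beta_u\in F_u$ within $C\sqrt{q/n}$ of $\beta^*$. It belongs to $c_u(\beta^*+u)+N$, where $c_u=1$ in the location case and $|c_u-1|\le C\sqrt{q/n}/\gamma=o(1)$ in the index case.

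The optimality condition gives a vector $\hat\psi^u\in\mathbb R^n$ such that
$$\hat\psi_i^u\in\partial l(y_i,x_i'\hat\beta_u),\qquad(\hat\psi^u)'Xh=0\quad\text{for }h\in N_u.\tag{A.6}$$
The set of such vectors is compact and convex, and does not depend on the choice of minimizer. Take its element of least Euclidean norm. Put
$$\psi_i^u=\psi(y_i,x_i'(\beta^*+u)),\qquad a^u=\hat\psi^u-\psi^u.$$
Then $a^u$ is a function of the data $\mathcal D$ of Lemma 4, with $\theta=\beta^*+u$ and $N'=N_u$.

Let $\eta$ be given by Lemma 4. By (A2), we can fix $b>0$ so that $2K\sum_i\omega_i(b)\le\eta n/2$ with probability tending to one. This is the further event mentioned above. If $|x_i'u|<b$ and $|x_i'(\hat\beta_u-\beta^*)|<b$, monotonicity of subgradients gives $|a_i^u|\le\omega_i(b)$. By (A.1), there are at most $Cq/b^2$ other indices. Since $q=o(n)$,
$$|a^u|_2^2\le\eta n/2+Cq/b^2\le\eta n\qquad\text{for all }u\in\mathcal B.\tag{A.7}$$

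Take $\epsilon r$-nets of $\mathcal B$, $\mathcal B\cap U_\pi$ and $\mathcal B\cap U_{\pi^*}$, each contained in its set and of size at most $(3/\epsilon)^{k+1}$. Put $m=\lceil1/\epsilon\rceil$. Let $\mathcal N$ consist of the points $ju/m$, where $0\le j\le m$ and $u$ lies in one of these nets. For each $u\in\mathcal N$, take a $1/2$-net of unit vectors $v$ in $\tilde U\cap N_u^\perp$. All these nets are deterministic. Since $1\le k\le t/\log p$, there are at most $e^t$ pairs $(u,v)$ for large $n$.

Apply Lemma 4 to each pair, replacing $a^u$ by zero whenever it is undefined or $|a^u|_2^2>\eta n$. The modified vector is still a function of $\mathcal D$, and by (A.7) it equals $a^u$ on our events. Thus, except with probability $e^{-2t}$,
$$|(a^u)'Xv|\le2\epsilon\sqrt{nt}\,\|v\|\qquad\text{for }u\in\mathcal N,\ v\in\tilde U\cap N_u^\perp.\tag{A.8}$$

For $u\in\mathcal B$, the derivative of both $Q$ and $Q_0$ at $u$ is $\dot Q_u(v)=\xi(v)+n\kappa\langle u,v\rangle$. Its norm on $\tilde U$ is at most $C\sqrt{nt}$. Apply the subgradient inequality for $L$ at $\beta^*+u$, with steps of length $\epsilon\sqrt{t/n}$ in directions $\pm v$. Regularity of $(\tilde U,t)$ gives
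$$|(\psi^u)'Xv-\dot Q_u(v)|\le C\epsilon\sqrt{nt}\,\|v\|\qquad\text{for }v\in\tilde U.\tag{A.9}$$

For $v\in U$, let $\bar v$ be its projection onto $N_u^\perp$. In the location case $\bar v=v$. In the index case,
$$\bar v=v-\frac{\langle v,u\rangle}{\|\beta^*+u\|^2}(\beta^*+u)\in\tilde U,\qquad\|\bar v-v\|\le\frac r\gamma\|v\|=o(\|v\|).$$
By (A.6), $(\hat\psi^u)'Xv=(\hat\psi^u)'X\bar v$. Applying (A.8) and (A.9) to $\bar v$, we obtain
$$|(\hat\psi^u)'Xv-\dot Q_u(v)|\le C\epsilon\sqrt{nt}\,\|v\|\qquad\text{for }u\in\mathcal N,\ v\in U.\tag{A.10}$$

*Step 4: from subgradients to values.* For $u,\tilde u\in\mathcal B$, the vector $\hat\beta_{\tilde u}-\hat\beta_u-c_{\tilde u}(\tilde u-u)$ belongs to $N_u$. Convexity and (A.6) give
$$G(\tilde u)-G(u)\ge c_{\tilde u}\,(\hat\psi^u)'X(\tilde u-u).$$
Put $\Gamma(u)=G(u)-G(0)-Q(u)$. Since $c_{\tilde u}=1+o(1)$, (A.10) implies
$$\Gamma(\tilde u)\ge\Gamma(u)-C\epsilon^2t\qquad\text{if }u\in\mathcal N,\ \tilde u\in\mathcal B,\ \|\tilde u-u\|\le\epsilon r.$$
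Sum this inequality in both directions along the chains $0,u/m,\dots,u$. Then apply it once more to pass from the net to any point of $\mathcal B$. This yields
$$|\Gamma|\le C\epsilon t\quad\text{on }\mathcal N,\qquad\Gamma\ge-C\epsilon t\quad\text{on }\mathcal B.\tag{A.11}$$

*Step 5: minimization.* By (A.5), the minimizer of $Q$ on $U_\varpi$ lies in $\mathcal B$. Choose $u_1\in\mathcal N\cap U_\varpi$ within $\epsilon r$ of it. Since $F_{u_1}\subset V_\varpi$, (A.11) gives
$$\hat L(\varpi)\le G(u_1)\le G(0)+m_\varpi+C\epsilon t.\tag{A.12}$$

By localization, $L$ has a minimizer $\hat\beta$ on $V_\varpi$ within $C\sqrt{q/n}=o(\gamma)$ of $\beta^*$. Every point of $V$ this close to $\beta^*$ lies in exactly one $F_u$, and $u$ depends continuously on the point. Let $\hat u$ correspond to $\hat\beta$. Then $\hat u\in U_\varpi$.

Suppose that $\|\hat u\|>r$. The segment from $\hat\beta_{u_1}$ to $\hat\beta$ then meets some $F_u$ with $\|u\|=r$, and convexity gives $G(u)\le G(u_1)$. But (A.5) and (A.11) give
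$$G(u)\ge G(0)+m_\varpi+t-C\epsilon t,$$
which contradicts (A.12) for small $\epsilon$. Hence $\hat u\in\mathcal B$, and (A.11) gives
$$\hat L(\varpi)\ge G(\hat u)\ge G(0)+m_\varpi-C\epsilon t.$$

Thus $\hat L(\varpi)=G(0)+m_\varpi+O(\epsilon t)$ for both models. Subtracting and using Step 1,
$$\hat L(\pi)-\hat L(\pi^*)=m_\pi-m_{\pi^*}+O(\epsilon t)=\hat Q(\pi)-\hat Q(\pi^*)+O(\epsilon t).\qquad∎$$
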